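\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fq}{\mathbb{F}_q}
\allowdisplaybreaks
\title{The Capacity Region of Distributed Storage With Shared Secret Keys and Joint Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A user shares an independent secret key with each of $L$ servers and stores a file by sending each server a public message. Any $t$ servers must recover the file, the messages alone must reveal nothing, and the leakage to colluding servers is limited according to their number. Keshvari and Chou found the optimal resources at the largest file length when the keys have equal lengths and each message depends on no key other than that of its recipient. We let each message depend on all the keys. For this model we determine, up to scaling of the lengths, the whole region of achievable file, key, message, and storage lengths, with arbitrary lengths at each server and any number of privacy levels. Local randomness is never needed. At the operating point of Keshvari and Chou, the optimal total communication falls by exactly the amount of local randomness that their model requires. We also find the minimum total communication when every coalition has its own leakage limit, and show that interaction does not reduce it.
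\end{abstract}
\begin{IEEEkeywords}
Distributed storage, secret sharing, shared keys, privacy leakage, capacity region.
\end{IEEEkeywords}

\section{Introduction}
Secret sharing \cite{shamir} protects a file against both the loss and the compromise of some of the servers that hold it. Ramp schemes \cite{bm,yamamoto} and schemes with bounded leakage \cite{ck} give up some privacy in return for shorter shares. In all these schemes the shares must first reach the servers in confidence. Over a public channel, this consumes secret keys and communication, a cost studied by Chou \cite{chou} and by Keshvari and Chou \cite{kc}.

We determine this cost when the user may compute every public message from all the keys it holds. The file has length $f$. Server $l$ has a key of length $n_l$, receives a message of length $m_l$, and stores $s_l$ bits. Any $t$ servers recover the file, and for each level $d$, any $z_d$ servers that also observe all the messages learn at most $\alpha_df$ bits about it. Our main result is that, up to scaling, these lengths are achievable if and only if a cut-set condition holds and
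\[
\sum_{l\in B}\min(m_l,s_l)\ \ge\ f+(|B|-t)\,\tau(B)
\]
for every set $B$ of at least $t$ servers. Here $\tau(B)$ is an explicit water level determined by the keys and storage in $B$. Linear strategies without local randomness suffice. We then allow a separate leakage limit for each coalition, as well as interaction, and find the minimum total communication.

\subsection{Comparison With Previous Work \cite{kc}}
In \cite{kc}, all keys have length $n$, and the message to Server $l$ is a function of the file, the local randomness, and the $l$th key. Consider one privacy level $(z,\alpha)$ with $\alpha<z/t$, and put $\rho=\frac{z-\alpha t}{1-\alpha}n$. The main theorem \cite[Theorem 6]{kc}, which is optimal for such encoders, compares with Corollary~\ref{cor} below as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & File & Storage per server & Local randomness & Total communication\\ \hline
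\cite[Theorem 6]{kc} & $\frac{t-z}{1-\alpha}n$ & $n$ & $\rho$ & $Ln$\\
Joint encoding & $\frac{t-z}{1-\alpha}n$ & $n$ & $0$ & $Ln-\rho$
\end{tabular}
\end{center}
The keys, the channel, the capabilities of the servers, and the requirements are the same in both rows. Thus the optimality of generating the shares independently of the keys, proved in \cite{kc}, depends on the restriction placed on the encoders.

Our theorem also covers every file length, unequal keys and storage, and every division of the communication among the servers. The main difficulty is then achievability. A server with a short key raises the level $\tau(B)$ of sets that contain it, so one code must be optimal at several levels at once. In our code, such a server receives symbols encrypted under the keys of other servers, from which a decoding set derives a substitute for the missing key.

\subsection{Comparison With Other Related Work}
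The closest work with joint encoding is the broadcast secret sharing of Damg{\aa}rd, Larsen, and Yakoubov \cite{dly}. They bound the total length of a single broadcast under perfect privacy. With one key per recipient and $z=t-1$, their bounds meet at $(L-z)f$. Letting some keys serve directly as shares is a known device in that setting, and our Lemma~\ref{peel} is a bound of the same kind as theirs. We claim no novelty for the total communication under perfect privacy and equal keys. To our knowledge, the region of individual lengths is new, as is the optimal total under leakage, unequal keys and storage, and interaction.

For shares delivered over secure channels, the region of share sizes of ramp schemes is found in \cite{smdc}, and arbitrary leakage limits with $t=L$ are treated in \cite{cys}. Our cut-set conditions have the same form as theirs. Our code combines polynomial sharing \cite{shamir} with coset coding \cite{ow}. The idea of tying later blocks of polynomials to values of earlier blocks comes from communication-efficient secret sharing \cite{hlkb,staircase}, where it reduces the download at reconstruction.

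\subsection{Paper Organization}
The model is defined in Section~\ref{sec2}, and its capacity region is established in Section~\ref{sec3}. Section~\ref{sec4} treats coalition-dependent leakage and interaction, and Section~\ref{sec5} concludes. The converses are proved in the appendices.

\section{Problem Statement}\label{sec2}
Notation: Let $[x]^+=\max(x,0)$ and $\cL=\{1,\dots,L\}$. For a vector $(v_l)_{l\in\cL}$ and $B\subseteq\cL$, let $v(B)=\sum_{l\in B}v_l$. For random variables, let $X_B=(X_l)_{l\in B}$.

\begin{definition}\label{def1}
An $(f,\mathbf n,\mathbf m,\mathbf s)$ storage strategy involves a uniform file $F$ of $f$ bits, uniform keys $K_l$ of $n_l$ bits, $l\in\cL$, and a finite string $R$ of local randomness, all independent. The user publicly sends Server $l$ a message $M_l=\varphi_l(F,R,K_{\cL})$ of at most $m_l$ bits. Server $l$ stores a string $S_l=g_l(M_l,K_l)$ of at most $s_l$ bits. We write $M=M_{\cL}$.
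\end{definition}
The strategies of \cite{kc} are those with $n_l=n$ in which $\varphi_l$ uses no key other than $K_l$. If the key must also fit in the storage space, as in \cite{kc}, one adds the condition $s_l\ge n_l$ to all our results.

Fix $t\in\cL$ and privacy levels $(z_d,\alpha_d)$, $1\le d\le D$, with $1\le z_d<t$ and $\alpha_d\in[0,1]\cap\mathbb Q$. Put $(z_0,\alpha_0)=(0,0)$. The index $d$ ranges over $\{0,\dots,D\}$.

\begin{definition}\label{def2}
A tuple $(f,\mathbf n,\mathbf m,\mathbf s)$ is achievable if some strategy with these lengths satisfies
\begin{align}
H(F|S_A)&=0 &&\text{whenever } |A|=t,\label{rel}\\
I(F;M,K_U)&\le\alpha_df &&\text{for all $d$, whenever } |U|\le z_d.\label{priv}
\end{align}
The capacity region $\mathcal C$ consists of the tuples with $f>0$ that are limits of positive multiples of achievable tuples.
\end{definition}
The case $d=0$ of \eqref{priv} is the security requirement $I(F;M)=0$. Our results are expressed through
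\[
e_d=(1-\alpha_d)f,\qquad c_l=\min(n_l,s_l),\qquad \mu_l=\min(m_l,s_l),
\]
and, for $|B|\ge t$, the \emph{level}
\begin{equation}\label{level}
\tau(B)=\max_{d}\ \max_{J\subseteq B:\,|J|<t-z_d}\ \frac{e_d-c(J)}{t-z_d-|J|}.
\end{equation}

\section{Main Results}\label{sec3}
We state two converse bounds in Section~\ref{secA}, state that they are jointly sufficient in Section~\ref{secB}, and construct the code in Section~\ref{secC}.

\subsection{Impossibility Results}\label{secA}
\begin{thm}[Converse on the file length]\label{thm1}
Every tuple in $\mathcal C$ satisfies
\begin{equation}\label{cut}
c(J)\ge e_d\qquad\text{for all $d$ and all $J\subseteq\cL$ with } |J|=t-z_d.
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{appA}.\end{proof}
In particular, joint encoding does not increase the largest file length found in \cite{kc}.

\begin{thm}[Converse on the communication to a set of servers]\label{thm2}
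Every tuple in $\mathcal C$ satisfies
\begin{equation}\label{com}
\mu(B)\ge f+(|B|-t)\,\tau(B)\qquad\text{for all $B\subseteq\cL$ with } |B|\ge t.
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{appB}.\end{proof}
So $t$ servers together need one file length of communication, and each further server in $B$ adds the level of $B$.

\subsection{Capacity Result}\label{secB}
\begin{thm}\label{main}
A nonnegative tuple $(f,\mathbf n,\mathbf m,\mathbf s)$ with $f>0$ belongs to $\mathcal C$ if and only if it satisfies \eqref{cut} and \eqref{com}. If such a tuple is rational, then an integer multiple of it is achieved by a linear strategy without local randomness.
\end{thm}

\begin{cor}\label{cor}
Let $n_l=s_l=n>0$ for all $l$. The largest file length in $\mathcal C$ is $f^*=\min_{d:\alpha_d<1}\frac{t-z_d}{1-\alpha_d}n$. At this length, the tuple belongs to $\mathcal C$ if and only if
\[
\sum_{l\in\cL}[n-m_l]^+\le tn-f^*.
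\]
The minimum total communication is therefore $Ln-(tn-f^*)$, and no local randomness is needed.
\end{cor}
\begin{proof}
Condition \eqref{cut} reads $f\le f^*$. At $f=f^*$ every level equals $n$, so \eqref{com} reads $\sum_{l\in B}[n-m_l]^+\le tn-f^*$. This is strongest for $B=\cL$.
\end{proof}
For one privacy level with $\alpha<z/t$, we have $tn-f^*=\rho$, which gives the table in the introduction.

For an example with two different levels, let $L=6$, $t=3$, $(z_1,\alpha_1)=(1,0)$, $f=2$, and $\mathbf n=(2,2,2,2,2,0)$, with ample storage. Then $\tau(B)=2$ if $6\in B$, and $\tau(B)=1$ otherwise. The vector $\mathbf m=(0,1,1,1,1,4)$ satisfies \eqref{com}, with equality both for $\{1,\dots,5\}$ and for $\cL$. The first five servers thus receive no more than they would need if Server 6 did not exist, and the total is still optimal.

\subsection{Proof of Theorem~\ref{main}}\label{secC}
Necessity is given by Theorems~\ref{thm1} and~\ref{thm2}. Conditions \eqref{cut} and \eqref{com} are homogeneous, and remain true when $\mathbf n,\mathbf m,\mathbf s$ increase. By normalizing $f=1$ and rounding up, it suffices to prove the statement on rational tuples.

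\subsubsection{Preliminaries}
We use two standard facts. A set function $G$ is supermodular if $G(B\cup\{h\})-G(B)$ is nondecreasing in $B$, for $B$ not containing $h$.

\emph{Fact 1 (Edmonds \cite{edmonds}, Shapley \cite{shapley}).} Let $g$ be supermodular on the subsets of a finite set $\mathcal H$, with $g(\emptyset)=0$, and let $v(Q)\ge g(Q)$ for all $Q\subseteq\mathcal H$. Then $v$ dominates a convex combination, over the orderings $h_1,\dots,h_k$ of $\mathcal H$, of the vectors with entries $g(\{h_1,\dots,h_j\})-g(\{h_1,\dots,h_{j-1}\})$ at $h_j$. For rational data, the weights can be taken rational.

\emph{Fact 2.} Given fewer than $q$ subspaces of a finite-dimensional space over $\Fq$, some linear map into $\Fq^\eta$ has rank $\min(\eta,\dim V)$ on each of these subspaces $V$. Indeed, a uniformly random map fails on a given $V$ with probability less than $1/(q-1)$.

Let $\sigma_k(B,\theta)$ be the sum of the $k$ smallest of the numbers $\min(c_l,\theta)$, $l\in B$.
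\begin{lem}\label{water}
Assume \eqref{cut}, and let $|B|\ge t$.
\begin{enumerate}[(i)]
\item We have $\sigma_{t-z_d}(B,\theta)\ge e_d$ for all $d$ if and only if $\theta\ge\tau(B)$.
\item Let $J=\{l\in B:c_l<\tau(B)\}$. For some $d$, we have $|J|<t-z_d$ and $c(J)+(t-z_d-|J|)\tau(B)=e_d$.
\end{enumerate}
\end{lem}
\begin{proof}
The number $\sigma_k(B,\theta)$ is the minimum of $c(J')+(k-|J'|)\theta$ over $J'\subseteq B$ with $|J'|\le k$. So (i) follows from \eqref{cut} and \eqref{level}. If (ii) failed, then for each $d$ the inequality in (i) at $\theta=\tau(B)>0$ would either be strict or involve only entries below $\theta$. We could then lower $\theta$ slightly, contradicting (i).
\end{proof}

Fix a rational tuple satisfying \eqref{cut} and \eqref{com}, and write $\tau=\tau(\cL)$. Replace each $c_l$ by $\min(c_l,\tau)$. Since $\tau(B)\le\tau$, Lemma~\ref{water}(i) shows that this preserves \eqref{cut} and all the levels. It suffices to find a strategy in which Server $l$ uses at most $c_l$ key symbols, receives at most $\mu_l$ symbols, and stores at most $\max(c_l,\mu_l)$ symbols. Let $p$ be the number of servers with $c_l<\tau$. By Lemma~\ref{water}(ii),
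\begin{equation}\label{small}
p<t,\qquad \sum_{l:\,c_l<\tau}c_l\le f.
\end{equation}
Define
\[
\psi_B(\theta)=t\theta-\sum_{l\in B}[\theta-c_l]^+,\qquad
\Lambda(\theta)=\max_{d:\,z_d<t-p}(e_d+z_d\theta),\qquad \gamma_B=\psi_B-\Lambda .
\]
On $[0,\tau]$, the function $\psi_B$ is concave with slopes at least $t-p$, and $\Lambda$ is convex with slopes less than $t-p$. So $\gamma_B$ is concave and strictly increasing there, and $\gamma_B(0)=-f$. For $|B|\ge t$, $\theta\le\tau$, and $z_d<t-p$, we have $\sigma_{t-z_d}(B,\theta)=\psi_B(\theta)-z_d\theta$. By Lemma~\ref{water}, $\gamma_B$ therefore has a unique zero $\tilde\tau(B)$ in $[0,\tau]$. This zero is nondecreasing in $B$, and
\[
\tilde\tau(B)\le\tau(B),\qquad \tilde\tau(\cL)=\tau.
\]

We next choose a base level $\theta_0$. Let $\nu$ be the $t$th smallest of the $\mu_l$, and let
\[
\omega(\theta)=t\theta-f-\sum_{l\in\cL}[\theta-\mu_l]^+ .
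\]
Applying \eqref{com} to $t$ servers with the smallest $\mu_l$ gives $\omega(\nu)\ge0$.

\emph{Case 1: $\omega(\max(\nu,\tau))\ge0$.} Put $\theta_0=\max(\nu,\tau)$, $\mathcal H=\emptyset$, and $B_0=\cL$.

\emph{Case 2: otherwise.} Then $\nu<\tau$ and $\omega(\tau)<0$. Let $\theta_0$ be the largest zero of $\omega$ in $[\nu,\tau)$, and let $N=\{l:\mu_l\le\theta_0\}$. Since $\omega$ vanishes at $\theta_0$ and is negative just after it,
\begin{equation}\label{N}
|N|>t,\qquad \mu(N)=f+(|N|-t)\theta_0 .
\end{equation}
Fix $A_0\subset N$ with $|A_0|=t$, and define
\[
\mathcal H=\{l:\mu_l>\max(\theta_0,c_l)\},\qquad B_0=\cL\setminus\mathcal H,\qquad a_l=\max\{\theta_0,\min(c_l,\mu_l)\}.
\]
We call the servers of $\mathcal H$ \emph{helpers}. Note that $a_l=\theta_0$ on $N$, that $a_l=\mu_l\le c_l$ on $B_0\setminus N$, and that $c_l\le a_l\le\mu_l$ on $\mathcal H$. For $B\supseteq B_0$, let
\[
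G(B)=f+\sum_{l\in B\setminus A_0}\max\{a_l,\tilde\tau(B)\}.
\]

\begin{lem}\label{super}
In Case 2, $G$ is supermodular, and $\mu(B)\ge G(B)$ for all $B\supseteq B_0$. Moreover, $\mu(B_0)=G(B_0)$ and $\tilde\tau(B_0)\le\theta_0$.
\end{lem}
\begin{proof}
Let $B\subseteq B'$ and $h\notin B'$. Write $\theta=\tilde\tau(B)$ and $\theta+\Delta=\tilde\tau(B\cup\{h\})$, and define $\theta',\Delta'$ from $B'$ in the same way. Put $\gamma=\gamma_{B\cup\{h\}}$ and $\gamma'=\gamma_{B'\cup\{h\}}$. Since $\theta\le\theta'$,
\begin{align*}
\gamma(\theta+\Delta)-\gamma(\theta)=[\theta-c_h]^+\le[\theta'-c_h]^+&=\gamma'(\theta'+\Delta')-\gamma'(\theta')\\
&\stackrel{(a)}{\le}\gamma(\theta'+\Delta')-\gamma(\theta')
\stackrel{(b)}{\le}\gamma(\theta+\Delta')-\gamma(\theta),
\end{align*}
where (a) holds because $\gamma-\gamma'$ is nondecreasing, and (b) holds by concavity. Hence $\Delta\le\Delta'$. Now
\[
G(B\cup\{h\})-G(B)=\max(a_h,\theta+\Delta)+\sum_{l\in B\setminus A_0}\bigl[\max(a_l,\theta+\Delta)-\max(a_l,\theta)\bigr].
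\]
Each term is nonnegative and nondecreasing in $\theta$ and $\Delta$, so $G$ is supermodular.

By \eqref{N}, we have $\mu(B)\ge f+a(B\setminus A_0)$, with equality for $B=B_0$. This gives $\mu(B)\ge G(B)$ if $\theta=\tilde\tau(B)\le\theta_0$. If $\theta>\theta_0$, let $C=\{l\in B:a_l<\theta\}\supseteq N$. Every $l\in B\setminus C$ has $\min(c_l,\mu_l)=a_l\ge\theta$. Thus $\gamma_C(\theta)=\gamma_B(\theta)=0$, so $\tau(C)\ge\tilde\tau(C)=\theta$. Then \eqref{com} for $C$ yields
\[
\mu(B)\ge f+(|C|-t)\theta+a(B\setminus C)=G(B).
\]
Finally, $G(B_0)\le\mu(B_0)=f+a(B_0\setminus A_0)\le G(B_0)$. Equality forces $\tilde\tau(B_0)\le a_l=\theta_0$ for $l\in N\setminus A_0$, and this set is nonempty.
\end{proof}

All the quantities above are rational and scale with the tuple. Scale it so that $f$, $\theta_0$, and all $c_l$, $\mu_l$, $\tilde\tau(B)$ are integers. From now on, lengths and entropies are counted in symbols of $\Fq$, with $q=2^{L+1}$. A \emph{cell} is a pair $(l,i)$ with row $l\in\cL$ and column $i\ge1$. It is \emph{keyed} if $i\le c_l$, and is a \emph{hole} otherwise. Let $T_i=\{l:c_l<i\}$ be the set of rows with a hole in column $i$.

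\begin{lem}\label{marks}
Consider only the first $\theta_0$ columns. One can mark $[\theta_0-\mu_l]^+$ cells in each row $l$ so that no column has more than $t$ marks and so that, in each row, either every hole is marked or every marked cell is a hole.
\end{lem}
\begin{proof}
Marking the cells with $i>\mu_l$ meets the conditions on rows. If $\theta_0=\nu$, it also meets the condition on columns. Otherwise $\theta_0\le\tau$. Among the markings that meet the row conditions, take one that minimizes the total excess of the columns over $t$ marks. Draw an arc $i\to i'$ if, in some row, cell $i$ is marked, cell $i'$ is unmarked, and the two are both keyed or both holes. Moving such a mark preserves the row conditions.

Suppose that a column has more than $t$ marks, and let $I$ be the set of columns reachable from it, itself included. Each column of $I$ has at least $t$ marks, since otherwise moving marks along a simple path would reduce the excess. So $I$ contains more than $t|I|$ marks, which lie in more than $t$ rows. No arc leaves $I$. Hence such a row has all its cells outside $I$ marked if $c_l\ge\theta_0$, and all its holes outside $I$ marked if $c_l<\theta_0$. By \eqref{small}, there are at least $t(\theta_0-|I|)-f$ marks outside $I$. The total exceeds $t\theta_0-f$, which contradicts $\omega(\theta_0)\ge0$.
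\end{proof}
Add $\omega(\theta_0)$ further marks, keeping at most $t$ in each column. None is added in Case 2. There are now exactly $t\theta_0-f$ marks.

\subsubsection{Coding scheme and analysis}
We build one scheme for each ordering $h_1,\dots,h_k$ of $\mathcal H$, and then combine these schemes. In Case 1, $k=0$. For $1\le j\le k$, put
\[
B_j=B_0\cup\{h_1,\dots,h_j\},\qquad \theta_j=\max\{\theta_0,\tilde\tau(B_j)\},\qquad \eta_j=[\theta_{j-1}-c_{h_j}]^+ .
\]
Block $0$ consists of the columns $i\le\theta_0$, and block $j\ge1$ of the columns $\theta_{j-1}<i\le\theta_j$. A block may be empty. In Case 2, Lemma~\ref{super} and the definition of $\theta_j$ give
\begin{equation}\label{tight}
\psi_{B_j}(\theta_j)\ge\Lambda(\theta_j)\quad\text{for $0\le j\le k$, with equality if } \theta_j>\theta_0.
\end{equation}

\textit{Coding scheme:} Fix distinct $\beta_1,\dots,\beta_L\in\Fq$. Each column $i\le\theta_k$ carries a polynomial $P_i$ of degree less than $t$. Let $P$ be the tuple of all these polynomials, and $P^{(j)}$ the tuple of those in block $j$. The scheme uses linear maps $\Phi(P^{(0)})\in\Fq^f$ and $\Psi_j(P^{(j)})\in\Fq^{\eta_j}$, chosen in the privacy analysis. Each cell has a mask $X_{l,i}$:
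\begin{itemize}
\item the mask of a keyed cell $(l,i)$ is the $i$th symbol of $K_l$;
\item the masks of the $\eta_j$ holes of row $h_j$ in the columns $i\le\theta_{j-1}$ are the entries of $\Psi_j(P^{(j)})$;
\item every other hole has mask $0$.
\end{itemize}
Let $W_{l,i}=P_i(\beta_l)+X_{l,i}$. The \emph{pivots} are the marked cells and, in Case 2, the cells with $l\in A_0$ and $i>\theta_0$. The user chooses $P$ so that
\begin{equation}\label{enc}
\Phi(P^{(0)})=F,\qquad W_{l,i}=0\ \text{ at every pivot}.
\end{equation}
Pivots lie in rows of $B_0$, so their masks are key symbols or zero. A column outside block $0$ has $t$ pivots, which determine its polynomial. In block $0$, the tuples that vanish at the pivots form a space $V_{\rm piv}$ of dimension $f$, because no column has more than $t$ pivots. We will take $\Phi$ to be bijective on $V_{\rm piv}$. Then \eqref{enc} has a unique solution, which is linear in the file and the keys.

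Nothing is sent for a pivot. For any other cell $(l,i)$ of block $j$, the symbol $W_{l,i}$ is sent to the helper $h_j$ if $j\ge1$, $l\in B_{j-1}$, and $i>a_l$. Otherwise it is sent to Server $l$. Each server stores the symbols it receives and the key symbols of its keyed cells. When it has both $W_{l,i}$ and the key symbol for the same cell, it stores only their difference $P_i(\beta_l)$.

\textit{Resources needed:} No local randomness is used, and Server $l$ uses $c_l$ key symbols. A server $l\in B_0$ receives at most $\min(\theta_0,\mu_l)$ symbols from block $0$ and, in Case 2, $a_l-\theta_0=[\mu_l-\theta_0]^+$ further symbols. This is at most $\mu_l$ in total. If $c_l\ge\theta_0$, all these symbols belong to its keyed cells, so it stores $c_l$ symbols. If $c_l<\theta_0$, it stores one symbol for each of its cells in block $0$ that is keyed or unmarked. By Lemma~\ref{marks}, there are at most $\max(c_l,\mu_l)$ of these.

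The number of symbols received by the helper $h_j$ is
\[
\max(a_{h_j},\theta_j)+\sum_{l\in B_{j-1}\setminus A_0}\bigl[\max(a_l,\theta_j)-\max(a_l,\theta_{j-1})\bigr]=G(B_j)-G(B_{j-1}).
\]
They cover all its keyed cells, since $a_{h_j}\ge c_{h_j}$, so it stores the same number. By Lemma~\ref{super}, Fact 1 applies to $g(Q)=G(B_0\cup Q)-G(B_0)$ and $v=(\mu_h)_{h\in\mathcal H}$. Run copies of the schemes for the various orderings on disjoint parts of a longer file and longer keys, in the rational proportions given by Fact 1. Each helper $h$ then receives and stores at most $\mu_h$ symbols per copy on average. The copies are independent, so their leakages add. It remains to verify \eqref{rel} and \eqref{priv} for one ordering.

\textit{Analysis of recoverability:} Let $|A|=t$. We show, by downward induction on $j$, that $A$ recovers $P^{(j)}$ whenever $j=0$ or $h_j\in A$. Take a cell $(l,i)$ of such a block with $l\in A$, and suppose that Server $l$ has not stored $P_i(\beta_l)$ itself. The symbol $W_{l,i}$ is zero, or is stored by $l$ or by $h_j$. The mask is zero, or is a key symbol stored by $l$, or is an entry of $\Psi_{j'}(P^{(j')})$ with $l=h_{j'}$ and $j'>j$. In the last case it is known by induction. Thus $A$ knows $t$ values of each polynomial of the block, and interpolates. Block $0$ gives $F=\Phi(P^{(0)})$.

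\textit{Analysis of security and privacy leakage:} Fix $d$ and a set $U$ of size $z=z_d$. Smaller sets learn no more. Let $\Gamma_U(P)$ list the values $P_i(\beta_l)$ at the keyed cells of $U$ and the symbols $W_{l,i}$ at all holes. This is a linear function of $P$.

By \eqref{enc}, $P$ is uniform on the space of tuples that vanish at the pivot holes, and this space contains $\ker\Gamma_U$. Also, $P$ is independent of the key symbols not used at pivots. Hence the symbols $W_{l,i}$ at the keyed cells other than pivots, together with any unused key symbols, are independent of $P$. These symbols and $\Gamma_U(P)$ determine $(M,K_U)$. Therefore
\begin{equation}\label{equiv}
H(F|M,K_U)\ge H(F|\Gamma_U(P))=\dim\{\Phi(P^{(0)}):P\in\ker\Gamma_U\}.
\end{equation}

For $0\le j\le k$, let $V_j$ be the space of tuples $P^{(j)}$ in which each $P_i$ is divisible by
\[
\prod_{l\in U}(x-\beta_l)\prod_{l\in T_i\cap B_j}(x-\beta_l),
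\]
repeated factors included. Its dimension is the sum of $[t-z-|T_i\cap B_j|]^+$ over the columns $i$ of block $j$. By Fact 2, choose $\Psi_j$ to have maximal rank on $V_j$ for all $U$ at once. Let $Y_j$ be the subspace of $V_0\times\dots\times V_j$ on which $W_{h_u,i}=0$ for all $1\le u\le j$ and $c_{h_u}<i\le\theta_{u-1}$. Then $Y_k\subseteq\ker\Gamma_U$. The equations for $u=j$ prescribe $\Psi_j(P^{(j)})$ in terms of the earlier blocks. So the projection $Y_j\to Y_{j-1}$ is injective if $\dim V_j\le\eta_j$, and surjective if $\dim V_j\ge\eta_j$.

\begin{lem}\label{dim}
The projection of $Y_k$ onto block $0$ has dimension at least $e_d$.
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{count}
\dim Y_j\ge\psi_{B_j}(\theta)-z\theta\qquad\text{for every integer } 0\le\theta\le\theta_j.
\end{equation}
Set $P_i=0$ for $i>\theta$. A remaining column $i$ of block $u$ contributes at least $t-z-|T_i\cap B_u|$ dimensions. The helper $h_u$ imposes at most $[\min(\theta,\theta_{u-1})-c_{h_u}]^+$ nontrivial equations. This is clear if $\theta>\theta_{u-1}$. If $\theta\le\theta_{u-1}$, block $u$ is zero, so the equations with $i>\theta$ are trivial. Each hole of $B_j$ in the first $\theta$ columns is thus subtracted once from $(t-z)\theta$, which proves \eqref{count}.

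Suppose that $\dim V_j\le\eta_j$ for all $j\ge1$, which holds vacuously in Case 1. Then $Y_k$ projects injectively onto its image in block $0$. Apply \eqref{count} with $j=k$ and with $\theta$ equal to the $(t-z)$th smallest $c_l$. The right-hand side is the sum of the $t-z$ smallest $c_l$, which is at least $e_d$ by \eqref{cut}.

Otherwise, let $j\ge1$ be the first index with $\dim V_j>\eta_j$. Block $j$ is nonempty, so $\theta_j>\theta_0$. For $u\ge1$, let $\kappa_u$ be the sum of $t-|T_i\cap B_u|$ over the columns of block $u$. Counting holes gives
\begin{equation}\label{kappa}
\kappa_u-\eta_u=\psi_{B_u}(\theta_u)-\psi_{B_{u-1}}(\theta_{u-1}).
\end{equation}
Let $\lambda<t-p$ be the slope of the chord of $\Lambda$ over $[\theta_{j-1},\theta_j]$. By \eqref{tight} and \eqref{kappa}, $\kappa_j-\lambda(\theta_j-\theta_{j-1})\le\eta_j$. Every term of $\kappa_j$ is at least $t-p>\lambda$. So $z\ge\lambda$ would give $\dim V_j\le\kappa_j-\lambda(\theta_j-\theta_{j-1})\le\eta_j$, a contradiction. Hence $z<\lambda<t-p$.

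For $u>j$, equality holds in \eqref{tight} at both $u-1$ and $u$. By \eqref{kappa} and the convexity of $\Lambda$,
\[
\dim V_u-\eta_u\ge\Lambda(\theta_u)-\Lambda(\theta_{u-1})-z(\theta_u-\theta_{u-1})\ge(\lambda-z)(\theta_u-\theta_{u-1})\ge0 .
\]
Thus $Y_k\to Y_{j-1}$ is surjective, while $Y_{j-1}\to Y_0$ is injective by the choice of $j$. By \eqref{count} and \eqref{tight}, $\dim Y_{j-1}\ge\Lambda(\theta_{j-1})-z\theta_{j-1}$. This is at least $e_d$, because $z_d<t-p$.
\end{proof}

By Fact 2, choose $\Phi$ to have maximal rank on $V_{\rm piv}$ and on the projection of $Y_k$ for every $U$. These are at most $2^L$ subspaces. Since $e_d\le f$, Lemma~\ref{dim} and \eqref{equiv} give $H(F|M,K_U)\ge e_d$. This is \eqref{priv}, including security for $d=0$, and Theorem~\ref{main} is proved. \hfill$\square$

\section{Extension to Coalition-Dependent Leakage and Interaction}\label{sec4}
When only the total communication is constrained, a larger model can be solved. Give each $U\subseteq\cL$ with $|U|<t$ a limit $\alpha_U\in[0,1]\cap\mathbb Q$, with $\alpha_\emptyset=0$, and let $e_U=(1-\alpha_U)f$.

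\begin{definition}\label{def3}
In an interactive strategy, Server $l$ also holds a finite string $R_l$ of independent randomness, and we write $E_l=(K_l,R_l)$. The user and the servers broadcast messages of fixed lengths in a fixed order. Each message is a function of its sender's data and the earlier messages. The transcript $M$ has at most $m_\Sigma$ bits, and Server $l$ stores a function $S_l$ of $(M,E_l)$ of at most $s_l$ bits. We require \eqref{rel}, and $I(F;M,E_U)\le\alpha_Uf$ for $|U|<t$. The region $\widehat{\mathcal C}$ of tuples $(f,\mathbf n,m_\Sigma,\mathbf s)$ is defined as in Definition~\ref{def2}.
\end{definition}
With $c_l=\min(n_l,s_l)$, let
\[
\hat\tau=\max_{U\cap J=\emptyset,\ |U|+|J|<t}\ \frac{e_U-c(J)}{t-|U|-|J|}.
\]

\subsection{Impossibility Results}
\begin{thm}\label{thm4}
Every tuple in $\widehat{\mathcal C}$ satisfies
\begin{align}
c(J)&\ge e_U\quad\text{for all disjoint $U,J$ with $|U|<t$ and } |U|+|J|=t,\label{cut2}\\
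m_\Sigma&\ge f+(L-t)\hat\tau.\label{com2}
\end{align}
\end{thm}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

\subsection{Capacity Result}
\begin{thm}\label{thm5}
A nonnegative tuple with $f>0$ belongs to $\widehat{\mathcal C}$ if and only if it satisfies \eqref{cut2} and \eqref{com2}. If such a tuple is rational, then an integer multiple of it is achieved by a one-way strategy as in Definition~\ref{def1}, without local randomness.
\end{thm}
Thus neither interaction nor randomness at any party reduces the total communication.

\subsection{Proof of Theorem~\ref{thm5}}
As before, it suffices to treat rational tuples, scaled so that all lengths and $\hat\tau$ are integers. Let $(U,J)$ attain $\hat\tau$. If $t-|U|-|J|$ servers outside $U\cup J$ had $c_l<\hat\tau$, adding them to $J$ would violate \eqref{cut2}. So some set $A_0$ of $t$ servers contains all those with $c_l<\hat\tau$. Replace $c_l$ by $\min(c_l,\hat\tau)$. By the definition of $\hat\tau$, \eqref{cut2} still holds. In particular $c(A_0)\ge f$, so there are integers $0\le m_l\le c_l$, $l\in A_0$, with sum $f$.

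Use the scheme of Section~\ref{secC} with a single block of $\hat\tau$ columns. Take as pivots the $t\hat\tau-f$ cells with $l\in A_0$ and $i>m_l$. Every hole is a pivot, so Server $l$ stores $c_l$ symbols. The total communication is $f+(L-t)\hat\tau$. Recoverability and \eqref{equiv} hold as before. The space $\ker\Gamma_U$ consists of the tuples in which each $P_i$ vanishes at $\beta_l$ for all $l\in U\cup T_i$. Its dimension is
\[
\sum_{i=1}^{\hat\tau}\bigl[t-|U|-|T_i\setminus U|\bigr]^+ .
\]
The $i$th term counts how many of the $t-|U|$ smallest $c_l$ outside $U$ are at least $i$. The dimension is therefore the sum of these $c_l$, which is at least $e_U$. Choosing $\Phi$ of maximal rank on $V_{\rm piv}$ and on every $\ker\Gamma_U$ gives $H(F|M,K_U)\ge e_U$. \hfill$\square$

\section{Concluding Remarks}\label{sec5}
When the public messages may depend on all the keys, conditions \eqref{cut} and \eqref{com} describe every trade-off among the file, key, message, and storage lengths under multilevel privacy. The keys supply all the randomness that the user needs. For coalition-dependent leakage we found the optimal total communication, and the region of individual message lengths remains open. Our strategies achieve integer multiples of a given tuple over an alphabet of $2^{L+1}$ symbols. We have not tried to minimize the multiple or the alphabet.

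\appendices
\section{Proof of Theorem~\ref{thm1}}\label{appA}
All our converse inequalities are homogeneous and continuous in the lengths, so it suffices to prove them for achievable tuples. In the appendices, $c_l=\min(n_l,s_l)$ and entropies are in bits. A strategy of Definition~\ref{def1} has the form of an interactive strategy with $E_l=K_l$, so the next lemma covers both models.

\begin{lem}\label{cutlem}
For disjoint $U,J\subseteq\cL$, we have $H(F|M,E_U,S_J)\ge H(F|M,E_U)-c(J)$.
\end{lem}
\begin{proof}
Let $C=\{l\in J:n_l\le s_l\}$. The event that $M$ takes a given value is the intersection of an event determined by $E_C$ and an event determined by $(F,R,K_{\cL},R_{\cL\setminus C})$. Hence $R_C$ is independent of $(F,E_U)$ given $(M,K_C)$. We have
\begin{align*}
I(F;S_J|M,E_U)&\stackrel{(a)}{\le}I(F;E_C|M,E_U)+s(J\setminus C)\\
&\stackrel{(b)}{=}I(F;K_C|M,E_U)+s(J\setminus C)\le n(C)+s(J\setminus C)=c(J),
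\end{align*}
where (a) holds because $(M,E_C)$ determines $S_C$, and (b) holds by the conditional independence above.
\end{proof}
Given $J$ of size $t-z_d$, take $U$ of size $z_d$ disjoint from it. Then $H(F|M,K_U,S_J)=0$ by \eqref{rel}, and $H(F|M,K_U)\ge e_d$ by \eqref{priv}. Lemma~\ref{cutlem} gives \eqref{cut}.

\section{Proof of Theorem~\ref{thm2}}\label{appB}
\begin{lem}\label{peel}
Let $F$ and $E_l$, $l\in Q$, be independent, and let $1\le k\le|Q|$. Suppose that a random variable $Z$ satisfies $H(F|Z,E_C)=0$ for all $C\subseteq Q$ of size $k$. Then
\[
I(Z;F,E_Q)\ge H(F)+\frac{|Q|-k}{k}H(F|Z).
\]
\end{lem}
\begin{proof}
We use induction on $|Q|$. If $|Q|=k$, then $I(Z;F,E_Q)\ge I(Z;F|E_Q)=H(F)$. Otherwise take $C\subset Q$ of size $k$ and expand $H(F|Z)=I(F;E_C|Z)$ by the chain rule. This gives $l\in C$ and $C'\subseteq C\setminus\{l\}$ with $I(F;E_l|Z,E_{C'})\ge H(F|Z)/k$. With $Q'=Q\setminus\{l\}$,
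\begin{align*}
I(Z;F,E_Q)-I(Z;F,E_{Q'})&=I(Z;E_l|F,E_{Q'})\\
&\stackrel{(a)}{=}I(Z,F,E_{Q'};E_l)\stackrel{(b)}{\ge}I(F;E_l|Z,E_{C'})\ge\frac{H(F|Z)}{k},
\end{align*}
where (a) holds by independence, and (b) holds by the chain rule, as $C'\subseteq Q'$. The induction hypothesis for $Q'$ completes the proof.
\end{proof}

For $C\subseteq\cL$, let $Z_C$ list $M_l$ for the $l\in C$ with $m_l\le s_l$, and $S_l$ for the other $l\in C$. Then $H(Z_C)\le\mu(C)$, and $(Z_C,K_C)$ determines $S_C$. If $|B|=t$, it follows that $f=I(F;Z_B|K_B)\le\mu(B)$, which is \eqref{com}.

Now let $|B|>t$ and $\theta=\tau(B)$. By Theorem~\ref{thm1}, we may take $J$ and $d$ from Lemma~\ref{water}(ii). Put $k=t-z_d-|J|\ge1$, so that $e_d-c(J)=k\theta$. A server $l\in B\setminus J$ with $s_l<m_l$ has $\mu_l=s_l\ge c_l\ge\theta$. Delete such servers one at a time, until none is left or only $t$ servers remain, and call the resulting set $B'$. It suffices to prove
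\[
\mu(B')\ge f+(|B'|-t)\theta .
\]
The case $|B'|=t$ was just treated. Otherwise $Z_{B'}$ contains $M_l$ for every $l\in B'\setminus J$. Choose $U\subseteq B'\setminus J$ of size $z_d$, and let
\[
Q=B'\setminus(J\cup U),\qquad Z=(M_{B'\setminus J},K_U,S_J).
\]
For $C\subseteq Q$ of size $k$, the pair $(Z,K_C)$ determines $S_{J\cup U\cup C}$, and hence $F$. By Lemma~\ref{cutlem} and \eqref{priv}, $H(F|Z)\ge e_d-c(J)=k\theta$. Therefore
\begin{align*}
\mu(B')\ge I(Z_{B'};F,K_Q|K_{J\cup U})&\stackrel{(a)}{=}I(Z_{B'},K_{J\cup U};F,K_Q)\\
&\stackrel{(b)}{\ge}I(Z;F,K_Q)\stackrel{(c)}{\ge}f+(|B'|-t)\theta,
\end{align*}
where (a) holds by the independence of the keys and the file; (b) holds because $(Z_{B'},K_{J\cup U})$ determines $Z$; and (c) holds by Lemma~\ref{peel}, as $|Q|-k=|B'|-t$.

\section{Proof of Theorem~\ref{thm4}}\label{appC}
Let $U,J$ be disjoint, with $|U|<t$ and $k=t-|U|-|J|\ge0$. Put $Z=(M,E_U,S_J)$. By Lemma~\ref{cutlem}, $H(F|Z)\ge e_U-c(J)$. If $k=0$, then $H(F|Z)=0$, which proves \eqref{cut2}. If $k\ge1$, let $Q=\cL\setminus(U\cup J)$. By \eqref{rel}, Lemma~\ref{peel} applies, and
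\[
m_\Sigma\ge I(M;F,E_Q|E_{U\cup J})=I(M,E_{U\cup J};F,E_Q)\ge I(Z;F,E_Q)\ge f+(L-t)\frac{e_U-c(J)}{k}.
\]
Maximizing over $U$ and $J$ proves \eqref{com2}.

\end{document}
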